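# How Many Mobile Data Collectors Does a Poisson IoT Network Need? A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile data collector (MDC) that unloads at the nearest access point (AP) and resumes roaming there has been displaced by the traffic it carries. We determine the cost of these displacements when sensors and APs form independent Poisson processes. We use a cell model with at most one AP per cell on average. Roaming MDCs perform random walks, collect during pauses, and become full after a geometric number of packets. On a torus of side $L$, we prove that stability has a sharp threshold at an MDC density proportional to $\log L$, and we find the constant. It comes from the maximum of a non-Gaussian potential, to which AP voids and long-range sensor fluctuations both contribute at leading order. In the infinite plane, every finite MDC density leaves a positive fraction of the packets uncollected, and we give an explicit exponential lower bound on that fraction.

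## I. INTRODUCTION

Mobile collectors let a sparse Internet of Things (IoT) network replace long radio links by physical transport. In the three-tier architecture of Sun et al. [1], an MDC roams at random until it holds $K$ packets, travels to the nearest AP, unloads, and starts again. The analysis in [1] treats the roaming MDCs as a homogeneous Poisson point process (PPP). The resulting stability condition [1, Remark 3] involves neither $K$, nor the AP density, nor the size of the field.

Each delivery, however, removes a roaming MDC at a sensor and releases it at an AP, and only diffusion carries it back. These displacements are short and have no preferred direction. We ask whether they average out: *does a fixed MDC density keep an arbitrarily large network stable, and if not, what density does?* For a cell version of the architecture we show that no fixed density suffices, and we determine the required density to first order.

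### A. Related Work

Shah et al. [2] studied three-tier collection with random walkers on a grid. There, as in the mobile geometric graphs of [3], motion does not depend on load, so the walkers remain uniformly distributed. Fayolle and Lasgouttes [4] considered one server on a fixed finite set of stations, with routing that depends on whether it has just served a customer. Their flow balance is the antecedent of our auxiliary Lemma 1. These works do not address how the fleet must grow in a random deployment with load-dependent motion, and we know of no earlier result on that question.

Our problem reduces to the maximum of a potential whose variance grows like $\sigma^2\log L$. For Gaussian log-correlated fields, such a maximum is asymptotic to $2\sigma\log L$ [5], [6]. Related results cover Gaussian fields in random environments [7] and Coulomb gas potentials [8]. Our constant is strictly larger than $2\sigma$.

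We borrow two ideas. Removing the largest scales in a second moment argument is due to Kistler [9]; see also [10]. The suppression of fluctuations when Lebesgue measure is transported by a Voronoi rule is known from work on hyperuniformity [11]. Lemma 3 proves the uniform version needed here.

### B. Contributions and Organization

For the model of Section II, we prove the following.

- We find the leading term $\kappa\log L$ of the maximum of the potential created by deliveries (Theorem 1). A sharp inequality along rays shows that no shape of AP void outweighs a disc.
- We obtain the critical MDC density on a large torus, with matching upper and lower constants (Theorem 2).
- In the plane, we show that the uncollected fraction is positive and decays at most exponentially in the MDC density (Theorem 3).

Section II specifies the model, and Section III relates the queues to the potential. Section IV contains the theorems, Section V discusses them, and Section VI concludes. Table I collects the notation.

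**TABLE I. SUMMARY OF NOTATION**

| Notation | Definition |
|---|---|
| $\lambda_s,\lambda_a,\lambda_m$ | Sensors, APs and MDCs per cell |
| $[y],\ a(y),\ \rho(y)$ | Nearest site, nearest AP, and distance to that AP |
| $\alpha$ | Deliveries required per sensor per epoch |
| $D$ | Diffusion coefficient of a roaming MDC |
| $P_{\rm cov}$ | Lower bound on the success probability of a session |
| $\beta,\sigma^2,\kappa$ | Constants defined in (8) |

## II. SYSTEM MODEL

### A. Network Model

The field is the torus $(\mathbb R/L\mathbb Z)^2$, with $L$ an integer, or the plane. It is divided into unit cells centered at the integer points, called *sites*. Sensors and APs form independent PPPs $\Phi_s$ and $\Phi_a$, together called the *deployment*. Throughout, their densities satisfy
$$\lambda_s>0,\qquad 0<\lambda_a\le 1 .$$
We write $[y]$ for the site nearest to $y$, $a(y)$ for the nearest AP, and $\rho(y)=|a(y)-y|$. The disc of radius $r$ about $x$ is $B(x,r)$.

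The torus carries $N$ MDCs with arbitrary initial sites. In the plane, the initial sites are obtained by rounding an independent PPP of density $\lambda_m$, and the law of the evolution is invariant under integer translations.

### B. Traffic Model and Transmission Strategy

An *epoch* consists of a pause of length $p$ and a walk of length $w$. Each sensor generates Poisson traffic of rate $\xi$, added to its queue at the end of each epoch. Queues are unbounded and initially empty.

The MDCs pausing at a site open sessions one after another. Given the past, each session succeeds with probability at least a fixed $P_{\rm cov}>0$. In a successful session, the MDC reads the packets of that cell in order of arrival. After each packet it becomes *full* with probability $1/K$, independently of everything else. It stops when it is full or the cell has no packets left. Put
$$\alpha=\xi(w+p)/K .$$

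### C. Mobility Model

An MDC that is not full takes an independent step $\zeta\in\mathbb Z^2$. The law of $\zeta$ has finite support, generates $\mathbb Z^2$, and is invariant under the symmetries of the square lattice. Set
$$D=\tfrac14\mathrm E|\zeta|^2,\qquad \mathcal AF(y)=\mathrm EF(y+\zeta)-F(y).$$

An MDC filled by a packet of sensor $s$ travels to $a(s)$. Its next pause occurs $\tau_s$ epochs later, where the integer $\tau_s$ is determined by the deployment and $1\le\tau_s\le C(1+\rho(s))$. That pause takes place at a random site with law $\nu_s$. This law has mean $a(s)$ and is supported within a fixed distance $R_a$ of $a(s)$. It depends only on $a(s)$, by a rule that commutes with integer translations. We define $\nu_y$ in the same way for every location $y$.

**Remark 1.** *The model differs from [1] in three respects. Contact occurs within cells and during pauses, with the AP chosen from the position of the last sensor read. The radio link is summarized by $P_{\rm cov}$. Finally, the load is geometric with mean $K$, which agrees with a fixed threshold only for $K=1$.*

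## III. QUEUEING AND POTENTIAL MODELING

### A. Queueing Model Characterization

Fix a deployment on the torus with at least one AP. We call it *stable* if the expected number of waiting packets is bounded in time. We call it *unstable* if that number almost surely grows at least linearly.

The *Green kernel* is the solution, unique up to a constant, of
$$\mathcal Ag=2\pi D(\delta_0-L^{-2}).$$
For this or any other function $g$ on the sites, define the *delivery potential* at a site $x$ by
$$J(x)=\sum_{s\in\Phi_s}f_x(s),\qquad f_x(y)=\sum_z\nu_y(z)g(z-x)-g([y]-x). \tag{1}$$

**Lemma 1.** *Let $g$ be the Green kernel, let $n_x$ be the number of sensors in cell $x$, and put*
$$\Lambda(x)=\alpha\sum_s\tau_s+\frac{\alpha L^2}{2\pi D}J(x). \tag{2}$$
*The deployment is unstable if $N<\max_x\Lambda(x)$. It is stable if*
$$N>\max_x\left[\Lambda(x)+\alpha L^2n_x\frac{1-P_{\rm cov}}{P_{\rm cov}}\right].$$
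*Both statements hold for arbitrary restart laws $\nu_s$.*

*Proof:* See Appendix A.

The main task is therefore to estimate $\max_xJ(x)$.

### B. Potential Characterization

Write $\nabla_eg(y)=g(y+e)-g(y)$, and represent points of the torus in $[-L/2,L/2)^2$.

**Definition 1.** A family $g=g_L$ is a *logarithmic kernel* if, for unit lattice vectors $e,e'$ and uniformly in $L$,
$$\nabla_eg(y)=\frac{e\cdot y}{|y|^2}+O(|y|^{-2}+L^{-1})\quad(y\ne0),\qquad \nabla_e\nabla_{e'}g(y)=O\big((1+|y|)^{-2}\big).$$

Sum the first estimate along a path that goes around the origin from $y$ to the first axis, and then along that axis to $(\lfloor\sqrt L\rfloor,0)$. This gives a constant $c_L$ with
$$g(y)=c_L+\log|y|+O(|y|^{-1}+|y|/L)\quad(y\neq0),\qquad g(0)=c_L+O(1). \tag{3}$$

Fix a smooth radial probability density $\psi$ supported in $1/20\le|z|\le1/10$.

**Lemma 2.** *The Green kernel is logarithmic. There is also a logarithmic kernel $g^\circ$, supported in $B(0,L/10)$, such that*
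$$\mathcal Ag^\circ(y)=2\pi D\big(\delta_0(y)-L^{-2}\psi(y/L)\big)+O(L^{-3}). \tag{4}$$

*Proof:* See Appendix B.

The largest AP voids have radius of order $\ell=\sqrt{\log L}$. Beyond that scale, the effect of the APs averages out uniformly over the torus.

**Lemma 3.** *Let $g$ be logarithmic, and put $\sigma^2=\lambda_s/\lambda_a+\pi\lambda_s/6$. There is a constant $C_0$ with the following property. For every sufficiently large fixed $M=1/\varepsilon$, there is an event $\mathcal G$, determined by $\Phi_a$ and of probability tending to one, on which $\max\rho\le C_0\ell$ and*
$$|f_x(y)|\le C\ell/|y-x|\qquad\text{for } |y-x|\ge M\ell, \tag{5}$$
$$\int_{|y-x|>M\ell}f_x(y)\,dy=O(\varepsilon)\log L, \tag{6}$$
$$\lambda_s\int_{R<|y-x|\le R'}f_x(y)^2\,dy=\sigma^2\log(R'/R)+O(\varepsilon)\log L. \tag{7}$$
*These hold for all sites $x$ and all $M\ell\le R\le R'\le L$, with constants independent of $M$.*

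*Proof:* See Appendix C.

## IV. PERFORMANCE ANALYSIS

The results are expressed through
$$\beta=\frac{\lambda_s}{\lambda_a},\qquad \sigma^2=\beta+\frac{\pi\lambda_s}{6},\qquad \kappa=1+\beta+\frac{\sigma^2}{1+\beta}. \tag{8}$$

### A. Maximum of the Delivery Potential

**Theorem 1.** *Let $\lambda_a\le1$. For every logarithmic kernel and every fixed $\vartheta\in(0,1]$,*
$$\frac1{\log L}\max_{|x|\le\vartheta L}J(x)\longrightarrow\kappa\qquad\text{in probability as }L\to\infty.$$

*Proof:* See Appendix D.

### B. Critical Density of MDCs

**Theorem 2.** *In the torus model of Section II, fix $\eta\in(0,1)$ and put*
$$\lambda_m^*(L)=\frac{\xi(w+p)}{2\pi KD}\left(1+\beta+\frac{\sigma^2}{1+\beta}\right)\log L. \tag{9}$$
*With probability tending to one as $L\to\infty$, the deployment is stable for every $N\ge(1+\eta)\lambda_m^*(L)L^2$ and unstable for every $N\le(1-\eta)\lambda_m^*(L)L^2$.*

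*Proof:* Since $\rho(y)$ has a uniformly Gaussian tail, $L^{-2}\sum_s\tau_s$ is bounded in probability. The $n_x$ are Poisson with fixed mean, so a union bound gives $\max_xn_x=o(\log L)$ in probability. Both thresholds in Lemma 1, divided by $L^2$, are therefore
$$\frac{\alpha}{2\pi D}\max_xJ(x)+o(\log L).$$
Apply Lemma 2 and Theorem 1 with $\vartheta=1$. ∎

### C. Uncollected Traffic in the Plane

Inverting (9) associates with a density $\lambda_m$ the length
$$L_c=\exp\left(\frac{2\pi D\lambda_m}{\alpha\kappa}\right).$$
Let $\mathsf U(t)$ be the expected number of packets waiting in a cell after $t$ epochs, divided by the expected number generated there. These expectations include the deployment.

**Theorem 3.** *In the planar model of Section II, for every $\eta>0$ there is $c>0$, independent of $\lambda_m$ and $\alpha$, such that*
$$\liminf_{t\to\infty}\mathsf U(t)\ge c\,L_c^{-2-\eta}>0 .$$

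*Proof:* Take $g^\circ$ from Lemma 2 at a large integer scale $R$, and extend it by zero to $\mathbb Z^2$. Let $f_x$ and $J$ be the corresponding planar quantities in (1). We consider sites $|x|\le\vartheta R$, where $\vartheta\le1/10$.

Form a torus from the deployment in $[-R/2,R/2)^2$. With probability tending to one, all nearest-AP distances on it are at most $C_0\sqrt{\log R}$. Points of $B(0,0.4R)$ then have the same nearest AP in both models. All other points have their nearest AP outside $B(0,0.3R)$; in the plane this follows from the convexity of Voronoi cells. Those points contribute nothing to $J(x)$. The two potentials thus agree, and Theorem 1 gives
$$\mathrm E\Big(\max_{|x|\le\vartheta R}J(x)\Big)^+\ge(\kappa-o(1))\log R. \tag{10}$$

Mark in advance the packets that will make their collector full. Let $Q_s(t)$ count the marked packets waiting at $s$, and let $\bar q(t)$ be their expected number per cell. The marks of waiting packets have not been inspected, so $\mathsf U(t)=\bar q(t)/(\alpha\lambda_st)$.

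Give a roaming MDC at $y$ the weight $g^\circ(y-x)$, and an MDC delivering for $s$ the weight $\sum_z\nu_s(z)g^\circ(z-x)$. Let $W_x$ be the sum of all these weights plus $\sum_sf_x(s)Q_s$. Collecting a marked packet leaves $W_x$ unchanged, and a restart leaves it unchanged in mean. Let $I_y(j)$ count the MDCs taking a roaming step from $y$ in epoch $j$. With $\mathrm E_\Phi$ denoting expectation given the deployment,
$$\mathrm E_\Phi[W_x(t)-W_x(0)]=\alpha tJ(x)+\sum_{j<t}\sum_y\mathrm E_\Phi I_y(j)\,\mathcal Ag^\circ(y-x). \tag{11}$$

For a translation-invariant transport between cells, the mean mass sent equals the mean mass received (see, e.g., [12]). Hence the mean number of MDCs per cell remains $\lambda_m$, counting a delivering MDC in the cell of its AP. Likewise, assigning waiting marked packets to the cells of their APs preserves their mean $\bar q(t)$. Since $|g^\circ|\le C\log R$, we get $\mathrm EI_y(j)\le\lambda_m$ and
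$$\mathrm E\max_{|x|\le\vartheta R}|W_x(t)|\le CR^2\log R\,\big(\bar q(t)+\lambda_m\big).$$
By (4), uniformly in $|x|\le\vartheta R$,
$$-\mathcal Ag^\circ(y-x)\le 2\pi DR^{-2}\psi(y/R)+C(\vartheta+R^{-1})R^{-2}\mathbf 1_{\{|y|\le R\}} .$$
The right side is nonnegative, and its sum over $y$ is at most $2\pi D+C(\vartheta+R^{-1})$. Maximizing in (11) and using (10) yields
$$\alpha t(\kappa-o(1))\log R\le CR^2\log R\,\big(\bar q(t)+\lambda_m\big)+\big(2\pi D+C(\vartheta+R^{-1})\big)\lambda_mt .$$

Choose $R=\lceil\max(R_0,L_c^{1+\eta/2})\rceil$, so that $2\pi D\lambda_m\le\alpha\kappa\log R/(1+\eta/2)$. Take $\vartheta$ small and then $R_0$ large, independently of $\lambda_m$ and $\alpha$. We obtain $\bar q(t)\ge c\alpha tR^{-2}-\lambda_m$, which proves the theorem. ∎

## V. NUMERICAL RESULTS AND DISCUSSIONS

### A. Impact of Sensor and AP Densities

Table II evaluates (8) for cells of side 20 m and $10^{-4}$ APs per m², with densities taken from [1]. The entries are limiting constants, not simulation results for a finite field.

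**TABLE II. THE CONSTANT $\kappa$ AND THE GAUSSIAN VALUE $2\sigma$**

| Sensors per m² | $\beta$ | $2\sigma$ | $\kappa$ |
|---|---|---|---|
| $5\times10^{-4}$ | 5 | 4.52 | 6.85 |
| $10^{-3}$ | 10 | 6.39 | 11.93 |
| $2\times10^{-3}$ | 20 | 9.04 | 21.97 |

Since $\sigma<1+\beta$, we always have $\kappa>2\sigma$. The nearly worst sites found in Appendix D lie at the centers of voids smaller than the largest one. These voids hold an excess of sensors, and distant deliveries also tend to carry MDCs away from them.

### B. Impact of Velocity and Coverage Probability

If $\zeta$ is a rounded waypoint step of length $vw\gg1$, then $D\approx v^2w^2/4$ and
$$\lambda_m^*(L)\approx\frac{2\xi(w+p)\kappa}{\pi Kv^2w^2}\log L .$$
Doubling the velocity thus divides the critical density by about four. The leading term does not depend on $P_{\rm cov}$ or $R_a$.

### C. Impact of the Restart Rule

Suppose that $P_{\rm cov}=1$ and that each MDC returns to $[s]$ after unloading, with the return leg included in $\tau_s$. Then $J=0$, and Lemma 1 gives stability whenever $N>\alpha\sum_s\tau_s$, which is of order $L^2$. The factor $\log L$ is therefore caused by where the MDCs restart, and a longer trip can remove it.

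## VI. CONCLUSION

In the cell model with geometric loads, restarting at the nearest AP makes the critical MDC density grow like $\alpha\kappa\log L/(2\pi D)$. In the plane, no finite density collects all the traffic. We have not treated a deterministic threshold $K\ge2$ or contact in continuous space. In those cases the points where deliveries begin are no longer determined by the arrival rates. An upper bound on the uncollected fraction in Theorem 3 also remains open.

## APPENDIX A: PROOF OF LEMMA 1

Constants here may depend on the deployment, $L$ and $N$. Mark the packets that will make their collector full. Let $Q_s$ count the marked packets waiting at $s$, and put $q_x=\sum_{[s]=x}Q_s$ and $|Q|=\sum_sQ_s$. The marks of waiting packets are independent of the observed history. Hence the expected total backlog is $K\,\mathrm E|Q|$, and conditioning on those marks does not affect the session probabilities.

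Put
$$H_x(y)=\frac{L^2g(y-x)}{2\pi D},\qquad b_x(s)=\tau_s+\nu_sH_x-H_x([s]),$$
where $\nu_sH_x$ is the mean of $H_x$ under $\nu_s$. Then $\mathcal AH_x=L^2\delta_x-1$ and $\Lambda(x)=\alpha\sum_sb_x(s)$.

Give a roaming MDC at $y$ the weight $H_x(y)$. Give an MDC delivering for $s$, with $j$ epochs left, the weight $j+\nu_sH_x$. These weights are bounded. Let $W_x$ be their sum plus
$$\varphi_Q(x)=\sum_sb_x(s)Q_s.$$
In one epoch, the mean change of an MDC's weight is $-1$ in transit, $L^2\delta_x(y)-1$ for a roaming step from $y$, and $b_x(s)-1$ when it is filled by $s$. Let $I_x$ count the roaming steps from $x$. Conditionally on the past,
$$\mathrm E\,\Delta W_x=\Lambda(x)-N+L^2\mathrm EI_x. \tag{12}$$
The increments have bounded second moments. If $\Lambda(x)>N$, the martingale strong law shows that $W_x$ grows at least linearly, and hence so does $|Q|$.

For stability, choose $b>L^2(1-P_{\rm cov})/P_{\rm cov}$ and $\epsilon>0$ such that $\Lambda(x)+b\alpha n_x\le N-\epsilon$ for all $x$. Set $U_x=W_x+bq_x$. If $q_x\ge N$, every successful session at $x$ removes one marked packet. With $m$ MDCs at $x$, the mean number removed is at least $P_{\rm cov}m$, while $\mathrm EI_x\le(1-P_{\rm cov})m$. Thus
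$$\mathrm E\,\Delta U_x\le-\epsilon\qquad\text{when }q_x\ge N. \tag{13}$$

For any nonzero real vector $Q\ge0$,
$$\mathcal A\varphi_Q(x)=L^2\Big(\sum_sQ_s\nu_s(x)-q_x\Big).$$
So $\varphi_Q$ is subharmonic wherever $q_x=0$. By irreducibility, it attains its maximum at a site with $q_x>0$. Compactness of the simplex and homogeneity give
$$\max_x\big(\varphi_Q(x)+bq_x\big)\ge\max_x\varphi_Q(x)+c|Q|.$$
The spatial mean of $\varphi_Q$ is $\sum_s\tau_sQ_s\ge0$. Consequently,
$$\max_yU_y\ge c|Q|-C,\qquad U_x\le\max_yU_y-c|Q|+C\quad\text{when }q_x<N. \tag{14}$$

We finish with an exponential drift argument as in [13]. The increments of $U_x$ are bounded by a constant times one plus the Poisson number of arrivals. For small $\omega>0$, (13) therefore gives $\mathrm Ee^{\omega\Delta U_x}\le1-\omega\epsilon/2$ when $q_x\ge N$. In every state, $\mathrm Ee^{\omega\Delta U_x}\le2$. By (14), the function $\Psi=\sum_xe^{\omega U_x}$ satisfies
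$$\mathrm E[\Psi(t+1)\mid\text{past}]\le\big(1-\omega\epsilon/2+Ce^{-\omega c|Q|}\big)\Psi(t)\le(1-\omega\epsilon/4)\Psi(t)+C'.$$
The last step uses that $\Psi$ is bounded when $|Q|$ is bounded. Hence $\sup_t\mathrm E\Psi(t)<\infty$, and (14) gives stability. ∎

## APPENDIX B: PROOF OF LEMMA 2

We use two facts about symmetric, irreducible, finite-range walks [14, Theorems 4.4.4 and 6.3.8].

1. Since $\zeta$ has covariance $2D$ times the identity, the normalized potential kernel $g_\infty$ on $\mathbb Z^2$ satisfies $\mathcal Ag_\infty=2\pi D\delta_0$ and $g_\infty(y)=\log|y|+O(|y|^{-2})$.
2. A function that is bounded by one and harmonic in a disc of radius $n$ has first differences $O(1/n)$ at the center.

Let $G=\log|\cdot|-\psi*\log|\cdot|$. This function vanishes for $|z|\ge1/10$, equals $\log|z|$ plus a constant for $|z|\le1/20$, and has Laplacian $2\pi(\delta_0-\psi)$. Take a smooth $\chi$ equal to one on $B(0,1/20)$ and supported in $B(0,1/10)$. Define
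$$g^\circ(y)=G(y/L)+\chi(y/L)\big(g_\infty(y)-\log|y|\big).$$
On $B(0,L/20)$ this equals $g_\infty-\log L$ plus a constant, which also defines $g^\circ(0)$. For $|y|\ge L/30$, the function $g_\infty-\log|\cdot|$ is $O(L^{-2})$, and Taylor's formula shows that its image under $\mathcal A$ is $O(L^{-3})$. Fact 1 and Taylor's formula for $G$ and $\chi$ now give Definition 1 and (4).

Let $g$ be the Green kernel. Then $\mathcal A(g-g^\circ)=O(L^{-2})$, so its normalized Fourier coefficients have squared sum $O(L^{-4})$. Also $1-\mathrm E\cos(k\cdot\zeta)\ge c|k|^2$ on $[-\pi,\pi]^2$, and the nonzero torus frequencies satisfy $\sum|k|^{-4}=O(L^4)$. By Cauchy–Schwarz, $g-g^\circ$ has bounded oscillation.

Extend $g$ periodically. The function
$$g(y)-g_\infty(y)+\pi|y|^2/(2L^2)$$
is then harmonic on $B(0,0.9L)$, with bounded oscillation. Applying fact 2 twice, its first and second differences are $O(L^{-1})$ and $O(L^{-2})$ on $B(0,0.8L)$. This disc contains the fundamental domain, so $g$ is logarithmic. ∎

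## APPENDIX C: PROOF OF LEMMA 3

If the torus has no AP, set $f_x=0$ and $\rho=L$. Uniformly in $y$ and $L$, we have $\mathbb P(\rho(y)>r)\le e^{-cr^2}$. Since $\rho$ is 1-Lipschitz, we can choose $C_0$ so that $\max\rho\le C_0\ell$ with probability at least $1-L^{-10}$. We work at $x=0$, write $f=f_0$, and take a union bound at the end.

*1) Expansion.* Let $X$ be the bilinear interpolation of $(\nabla_{e_1}g,\nabla_{e_2}g)$. Away from the origin,
$$X(y)=y/|y|^2+O(|y|^{-2}+L^{-1}),\qquad |\nabla X(y)|=O(|y|^{-2}).$$
If $|y|\ge M\ell$ and $\rho(y)\le C_0\ell$, then discrete Taylor expansion and the condition on the mean of $\nu_y$ give
$$f(y)=X(y)\cdot(a(y)-[y])+O\big((1+\rho(y))^2/|y|^2\big). \tag{15}$$
In particular $|f(y)|\le C(1+\rho(y))/|y|$, which proves (5).

*2) Means.* The measure $\mathrm E\int\nu_y(\cdot)\,dy$ is invariant under integer translations, so it is uniform. Therefore $\mathrm E\int f=0$. Definition 1 gives $|f(y)|\le C(1+\rho(y))^2/(1+|y|)$ everywhere. It follows that
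$$\mathrm E\int_{|y|>M\ell}f=-\mathrm E\int_{|y|\le M\ell}f=O(M\ell)=o(\log L).$$

Up to an event of probability $e^{-cL^2}$, the vector $a(y)-y$ has density $\lambda_ae^{-\pi\lambda_a|z|^2}$. This density is centered, with variance $1/(2\pi\lambda_a)$ per coordinate. Averaging $y-[y]$ over a cell adds variance $1/12$ per coordinate. By (15), the left side of (7) has mean
$$2\pi\lambda_s\Big(\frac1{2\pi\lambda_a}+\frac1{12}\Big)\log\frac{R'}R+O(1)=\sigma^2\log\frac{R'}R+O(1).$$

*3) Cancellation.* The function $\rho^2$ is Lipschitz, and $a(y)-y=-\nabla\rho^2/2$ almost everywhere. Hence
$$\int_{|y|>M\ell}X\cdot(a(y)-y)\,dy=\frac12\int_{|y|>M\ell}\rho^2\operatorname{div}X\,dy+\frac12\oint_{|y|=M\ell}\rho^2\,X\cdot\frac y{|y|}. \tag{16}$$
Let $m$ be the sum of the measure $|y|^{-2}dy$ on $\{|y|>M\ell\}$ and $(M\ell)^{-1}$ times arc length on its boundary. Partition the torus into equal squares $b$ with side between $\ell$ and $2\ell$. Then
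$$m(b)\le C/M,\qquad \sum_bm(b)^2\le C.$$

Insert the indicator of $\{\rho(y)\le C_0\ell\}$ into $f^2$, into the remainder in (15), and into the right side of (16). On $\{\max\rho\le C_0\ell\}$, each integral in (6) and (7) then equals a deterministic term plus a sum $\sum_bY_b$, where
$$|Y_b|\le C\int_b(1+\rho)^2\,dm .$$
Each $Y_b$ depends only on the APs within distance $C_0\ell$ of $b$. The truncation changes the means by $o(1)$, since all these quantities are $O(L^4)$.

*4) Concentration.* Jensen's inequality gives $\mathrm E\exp(c|Y_b|/m(b))\le C$ whenever $m(b)>0$. Hence
$$\mathrm Ee^{t(Y_b-\mathrm EY_b)}\le e^{Ct^2m(b)^2}\qquad\text{for }|t|\le cM.$$
The squares split into a bounded number of classes, within each of which the $Y_b$ are independent. Apply Hölder's inequality across the classes, and then Markov's inequality with $t=\pm c'M$. For $C'$ large,
$$\mathbb P\Big(\Big|\sum_b(Y_b-\mathrm EY_b)\Big|>C'\varepsilon\log L\Big)\le2e^{CM^2}L^{-10}.$$
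Take a union bound over the sites and over pairs of radii that are integers or equal to $M\ell$. Monotonicity extends (7) to all radii. ∎

## APPENDIX D: PROOF OF THEOREM 1

Set $\theta=2/(1+\beta)\in(0,2)$ and $\gamma=\theta\sigma$. Then
$$\frac{\lambda_s\theta}{2-\theta}=\lambda_a,\qquad \theta\kappa=2+\frac{\gamma^2}2,\qquad \gamma^2=\frac{4\beta(1+\pi\lambda_a/6)}{(1+\beta)^2}<2. \tag{17}$$
The last inequality is the only use of $\lambda_a\le1$. We repeatedly apply the Poisson formula
$$\mathrm E\Big[e^{\sum_sF(s)}\,\Big|\,\Phi_a\Big]=\exp\Big(\lambda_s\int(e^F-1)\Big). \tag{18}$$

### A. Upper Bound

On $\mathcal G$, (5) gives $|f_0|=O(\varepsilon)$ outside $B(0,M\ell)$. By (6) and (7),
$$\lambda_s\int_{|y|>M\ell}(e^{\theta f_0}-1)=\big(\gamma^2/2+O(\varepsilon)\big)\log L. \tag{19}$$

For the remaining disc, tile the plane by squares $b$ of small side $\delta$. Let $\Omega$ be the union of those squares that meet $B(0,M+C_0)$ and for which $\ell b$ contains no AP. The number of possible values $\omega$ of $\Omega$ does not depend on $L$, and
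$$\mathbb P(\Omega=\omega)\le L^{-\lambda_a|\omega|}. \tag{20}$$

For $0<|z|\le M$, let
$$r(z)=\inf\{r\ge|z|:\ rz/|z|\notin\Omega\}.$$
This is at most $M+C_0+1$. We claim that on $\mathcal G$,
$$|a(\ell z)|\le\ell\,(r(z)+2\delta).$$
If $r(z)\ge M+C_0$, this follows from $\rho\le C_0\ell$. Otherwise the point $r(z)z/|z|$ lies in the closure of an occupied square. Then $\rho(\ell z)\le\ell(r(z)-|z|+2\delta)$, and the claim follows from the triangle inequality.

By (3) and the claim,
$$e^{\theta f_0(\ell z)}\le(1+o(1))\,e^{C/(1+\ell|z|)}\left(\frac{r(z)+2\delta}{|z|}\right)^\theta .$$
Since $\theta<2$, the function $|z|^{-\theta}$ is locally integrable. For $\delta$ small and then $L$ large, uniformly in $\Omega$,
$$\int_{|z|\le M}\big(e^{\theta f_0(\ell z)}-1\big)dz\le\int_{|z|\le M}\Big(\big(r(z)/|z|\big)^\theta-1\Big)dz+\varepsilon .$$

The last integrand vanishes off $\Omega$. On a maximal interval $(r_1,r_2)$ in which a ray meets $\Omega$, we have $r(z)=r_2$, and
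$$\int_{r_1}^{r_2}\big((r_2/r)^\theta-1\big)\,r\,dr\le\frac\theta{2-\theta}\int_{r_1}^{r_2}r\,dr. \tag{21}$$
Indeed, $(r_2/r)^\theta-1$ is decreasing. Its average against $r\,dr$ on $(r_1,r_2)$ is thus at most its average on $(0,r_2)$, which is $\theta/(2-\theta)$.

Integrating (21) over directions and using (17), we obtain on $\mathcal G$
$$\lambda_s\int_{|y|\le M\ell}(e^{\theta f_0}-1)\le\big(\lambda_a|\Omega|+O(\varepsilon)\big)\log L .$$
The first term cancels the probability cost in (20). The same argument applies at every site, so (18) and (19) give
$$\mathrm E\big[\mathbf 1_{\mathcal G}\,e^{\theta J(x)}\big]\le L^{\gamma^2/2+O(\varepsilon)} .$$
For $\kappa'>\kappa$, a union bound gives
$$\mathbb P\big(\mathcal G,\ \max_xJ(x)>\kappa'\log L\big)\le L^{2+\gamma^2/2-\theta\kappa'+O(\varepsilon)}.$$
By (17), this tends to zero when $\varepsilon$ is small.

### B. Lower Bound

Fix $u>0$ with
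$$u(1+1/\beta)<2-\gamma^2/2, \tag{22}$$
and put $r_0=\sqrt{u/(\pi\lambda_a)}$. Next fix a small $\delta>0$, and then a much smaller $\varepsilon=1/M$.

*1) Selection of voids.* Call a site $x$ a *void center* if $B(x,r_0\ell)$ contains no AP and
$$\rho(y)\le\sqrt\ell\qquad\text{whenever } r_0\ell\le|y-x|\le M\ell.$$
This event depends only on the APs in $B(x,2M\ell)$, and it has probability $(1-o(1))L^{-u}$. To see this, condition on the empty disc. Each disc of radius $\sqrt\ell/2$ centered in the annulus has at least half its area outside the empty disc. A union bound over a net of $O(M^2\ell^2)$ such centers gives the second condition with probability $1-o(1)$.

Divide the centered square of side $\vartheta L$ into $k^2$ squares of side $\Delta=\vartheta L/k$, where $k=\lfloor L^{1-u/2-\varepsilon}\rfloor$. In each, the concentric square of side $\Delta/2$ contains at least $L^{u+\varepsilon}$ sites whose discs of radius $2M\ell$ are disjoint. With probability tending to one, each of these concentric squares therefore contains a void center. Choosing one from each gives a set $\mathcal X$ of $k^2$ sites at mutual distances at least $\Delta/2$.

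From now on, condition on any $\Phi_a$ for which $\mathcal G$ holds and $\mathcal X$ exists. All estimates are uniform in this choice.

*2) Removal of the largest scales.* Put $R_1=L^{1-\delta}$ and
$$\tilde J(x)=\sum_{|s-x|\le R_1}f_x(s)+\lambda_s\int_{|y-x|>R_1}f_x .$$
The difference $J(x)-\tilde J(x)$ is a centered Poisson sum. By (5) and (7), its terms are uniformly $o(1)$ and its variance is at most $2\delta\sigma^2\log L$. By (18),
$$\mathrm E\exp\big(-\delta^{-1/2}(J(x)-\tilde J(x))\big)\le L^{2\sigma^2}.$$
Thus, with probability tending to one,
$$J(x)\ge\tilde J(x)-C\sqrt\delta\log L\qquad\text{for all }x. \tag{23}$$

*3) One-point estimate.* Let $x\in\mathcal X$. If $|y-x|<r_0\ell$, then
$$r_0\ell\le|a(y)-x|\le r_0\ell+\sqrt\ell.$$
By (3), $f_x(x+\ell z)$ converges to $\log^+(r_0/|z|)$, uniformly on compact subsets of $\{0<|z|\le M\}$. Moreover $e^{f_x(x+\ell z)}\le C_M/|z|$ for $|z|\le M$. For fixed $t\in(0,2)$, dominated convergence gives
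$$\lambda_s\int_{|y-x|\le M\ell}(e^{tf_x}-1)=\Big(\frac{\beta ut}{2-t}+o(1)\Big)\log L .$$
Combining this with Lemma 3 and (18),
$$\mathrm Ee^{t\tilde J(x)}=L^{\Gamma(t)+O(\varepsilon)},\qquad \Gamma(t)=\frac{\beta ut}{2-t}+\frac{(1-\delta)\sigma^2t^2}2. \tag{24}$$
Direct calculation gives
$$\theta\Gamma'(\theta)=u\Big(1+\frac1\beta\Big)+(1-\delta)\gamma^2,\qquad S:=\theta\Gamma'(\theta)-\Gamma(\theta)=\frac u\beta+\frac{(1-\delta)\gamma^2}2. \tag{25}$$

Tilt the law of the sensors by $e^{\theta\tilde J(x)}$. Apply Markov's inequality and (24) at $t=\theta\pm\sqrt\varepsilon$. For a large constant $C_1$, the event
$$|\tilde J(x)-\Gamma'(\theta)\log L|\le C_1\sqrt\varepsilon\log L$$
has tilted probability at least $1-2L^{-\varepsilon}$. Let $E_x$ be the event $\{\tilde J(x)\ge(\Gamma'(\theta)-C_1\sqrt\varepsilon)\log L\}$. Undoing the tilt gives
$$\mathbb P(E_x)\ge L^{-S-O(\sqrt\varepsilon)}. \tag{26}$$

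*4) Two-point estimate.* Let $x\ne x'$ belong to $\mathcal X$, and put $d=|x-x'|$. If $d>2R_1$, then $E_x$ and $E_{x'}$ are independent. In general, put $F_x=(e^{\theta f_x}-1)\mathbf 1_{B(x,R_1)}$. By (18),
$$\mathrm Ee^{\theta\tilde J(x)+\theta\tilde J(x')}=\mathrm Ee^{\theta\tilde J(x)}\;\mathrm Ee^{\theta\tilde J(x')}\,\exp\Big(\lambda_s\int F_xF_{x'}\Big).$$

The distance $d$ is at least a positive power of $L$, so $d/\ell^2\ge M\ell$. On $B(x,d/\ell^2)$, (5) gives $|F_{x'}|\le C\ell/d$. The integral of $|F_x|$ over this disc is at most $C_M\ell^2+Cd/\ell$. The disc therefore contributes $O(1)$ to $\int F_xF_{x'}$, as does the corresponding disc about $x'$. Outside the two discs, use Cauchy–Schwarz and (7). Altogether,
$$\lambda_s\int F_xF_{x'}\le\gamma^2\log(L/d)+O(\varepsilon)\log L .$$
Markov's inequality now gives
$$\mathbb P(E_x\cap E_{x'})\le L^{-2S+O(\sqrt\varepsilon)}(L/d)^{\gamma^2}. \tag{27}$$

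*5) Second moment.* Since $\mathcal X$ is $\Delta/2$-separated and $\gamma^2<2$, every $x\in\mathcal X$ satisfies
$$\sum_{x':\,0<d\le2R_1}(L/d)^{\gamma^2}\le\frac C{\Delta^2}\int_0^{3R_1}(L/r)^{\gamma^2}r\,dr\le C_\vartheta k^2L^{-\delta(2-\gamma^2)} .$$
Let $Z=\sum_{x\in\mathcal X}\mathbf 1_{E_x}$. By (26) and (27),
$$\mathrm EZ\ge L^{2-u-S-O(\sqrt\varepsilon)},\qquad \frac{\operatorname{Var}Z}{(\mathrm EZ)^2}\le\frac1{\mathrm EZ}+L^{-\delta(2-\gamma^2)+O(\sqrt\varepsilon)} .$$
By (22) and (25), $2-u-S>0$. For small $\varepsilon$ the variance ratio thus tends to zero, and $Z>0$ with probability tending to one. Together with (23), this gives
$$\max_{|x|\le\vartheta L}J(x)\ge\big(\Gamma'(\theta)-O(\sqrt\varepsilon)-O(\sqrt\delta)\big)\log L$$
with probability tending to one.

Let $\varepsilon\to0$, then $\delta\to0$, and then let $u$ increase to the bound in (22). By (25) and (17), $\Gamma'(\theta)$ tends to $(2+\gamma^2/2)/\theta=\kappa$. ∎

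## REFERENCES

[1] H. Sun, Y. Ma, T. Q. S. Quek, X. Wang, K. Guo, and H. Zhang, "MDC enhanced IoT networks: Network modeling and performance analysis," arXiv:2211.00514, 2022.

[2] R. C. Shah, S. Roy, S. Jain, and W. Brunette, "Data MULEs: Modeling and analysis of a three-tier architecture for sparse sensor networks," *Ad Hoc Networks*, vol. 1, pp. 215–233, 2003.

[3] Y. Peres, A. Sinclair, P. Sousi, and A. Stauffer, "Mobile geometric graphs: Detection, coverage and percolation," *Probab. Theory Related Fields*, vol. 156, 2013.

[4] G. Fayolle and J.-M. Lasgouttes, "A state-dependent polling model with Markovian routing," 1994, arXiv:1207.3233.

[5] E. Bolthausen, J.-D. Deuschel, and G. Giacomin, "Entropic repulsion and the maximum of the two-dimensional harmonic crystal," *Ann. Probab.*, vol. 29, 2001.

[6] J. Ding, R. Roy, and O. Zeitouni, "Convergence of the centered maximum of log-correlated Gaussian fields," arXiv:1503.04588, 2015.

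[7] F. Schweiger and O. Zeitouni, "The maximum of log-correlated Gaussian fields in random environments," arXiv:2205.07210, 2022.

[8] G. Lambert, T. Leblé, and O. Zeitouni, "Law of large numbers for the maximum of the two-dimensional Coulomb gas potential," arXiv:2303.09912, 2023.

[9] N. Kistler, "Derrida's random energy models: From spin glasses to the extremes of correlated random fields," in *Lecture Notes in Math.*, vol. 2143. Springer, 2015.

[10] L.-P. Arguin, "Extrema of log-correlated random variables: Principles and examples," arXiv:1601.00582, 2016.

[11] M. A. Klatt, G. Last, L. Lotz, and D. Yogeshwaran, "Invariant transports of stationary random measures: Asymptotic variance, hyperuniformity, and examples," arXiv:2506.05907, 2025.

[12] G. Last and H. Thorisson, "Invariant transports of stationary random measures and mass-stationarity," *Ann. Probab.*, vol. 37, pp. 790–813, 2009.

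[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[14] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
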